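# Universal Bounds for Multiply Self-Normalized Importance Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-normalized importance sampling removes one unknown constant from the importance weights, and it has guarantees that require only a finite Kullback–Leibler (KL) divergence. Sinkhorn scaling, raking and multi-marginal entropic optimal transport remove $m$ unknown normalizing *functions*. We determine which distribution-free guarantees survive. Assume only that the target–proposal Rényi divergence of order $\alpha$ is at most $\log M$. For every $m\ge3$, the minimax sample size for a fixed accuracy is infinite if $\alpha<2$, is $\exp(\Theta(M\log M))$ if $2\le\alpha<\infty$, and is $\exp(\Theta(M))$ if $\alpha=\infty$. Plain Sinkhorn scaling attains these bounds, with no assumption on the cost, the dimension or the regularization. For $m=2$, the sample size is $M^3$ up to a logarithm when $\alpha\ge2$, and it is doubly exponential in the KL divergence when $\alpha=1$. As a consequence, the entropy-based KL estimator of a Sinkhorn coupling has mean at most three times the order-2 Rényi divergence plus a constant. The factor three is optimal, and no bound in terms of the KL divergence alone exists.

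## 1 Introduction

Self-normalized importance sampling (SNIS) estimates expectations under a target $p$ from samples of a proposal $q$, when the likelihood ratio $w=dp/dq$ is known up to a constant. Its guarantees depend on $p$ and $q$ only through a divergence. A sample of size $O(\mathbb E_q[w^2])$ suffices for a fixed accuracy (Agapiou et al., 2017), as does a sample of size exponential in $D_{\rm KL}(p\|q)$ (Chatterjee and Diaconis, 2018). Phan, Mackey and Alvarez-Melis (2026) recently showed that the entropy deficit of the normalized weights has mean below $D_{\rm KL}(p\|q)+\log2$ at every sample size, with no moment assumption. They asked which other universal finite-sample guarantees self-normalization admits.

We study this question when the weights must be normalized in several directions at once. Let $q=\mu_1\otimes\dots\otimes\mu_m$ be a product of arbitrary probability measures, with $m\ge2$. Let $p=wq$, with $w>0$, have the same marginals as $q$. We know only a kernel
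$$K(x_1,\dots,x_m)=w(x_1,\dots,x_m)\,g_1(x_1)\cdots g_m(x_m),$$
where the positive functions $g_a$ are unknown, and we observe $N$ independent samples $X^a_1,\dots,X^a_N$ from each $\mu_a$. The main example is entropic optimal transport, where $K$ is the Gibbs kernel of the cost and $p$ is the optimal plan.

For $i\in[N]^m$ write $X_i=(X^1_{i_1},\dots,X^m_{i_m})$. The *oracle weights* $A_i=N^{-m}w(X_i)$ cannot be computed. The *self-normalized weights* $\Lambda$ are obtained by rescaling the slices of the array $(K(X_i))$ until all $m$ marginals are uniform. This array exists and is unique (Csiszár, 1975), and it is what raking (Deming and Stephan, 1940) and Sinkhorn's algorithm compute. We estimate $\mathbb E_p[h]$ by $\Lambda(h)=\sum_i\Lambda_ih(X_i)$ and measure the error by
$$\mathrm{Err}_N:=\mathbb E\|\Lambda-A\|_1+\sup_{|h|\le1}\mathbb E\big|\Lambda(h)-\mathbb E_p[h]\big|\le4 .$$

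Let $D_\alpha=\frac1{\alpha-1}\log\mathbb E_q[w^\alpha]$, with $D_1=D_{\rm KL}(p\|q)$ and $D_\infty=\log\operatorname{ess\,sup}w$. This quantity is nondecreasing in $\alpha$. Write
$$\rho:=\mathbb E_q[w^2]=e^{D_2}.$$
Logarithms are natural, and the constants $c,C$ may change from line to line.

**Main Results.** Our first result says that a second moment controls self-normalization in any number of directions.

**Theorem 1 (Universal Upper Bound).** *For $m\ge2$ and $0<s<1/2$ there is $C=C(m,s)$ such that, for every $N\ge1$,*
$$\mathrm{Err}_N\le(2\rho)^{C\rho}\,N^{-1/2+s}.$$
*If $w\le M$, then also $\mathrm{Err}_N\le e^{CM}N^{-1/2+s}$.*

The proof is in Appendices A–C. Nothing bounds $w$ from below, so the scaling factors can be arbitrarily large, and the usual strong-convexity arguments do not apply. We replace the logarithms of these factors by bounded functions that have almost the same sign pattern.

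The dependence on $\rho$ and $M$ is optimal for every estimator. Fix $0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is a small absolute constant. Let $N^*_m(\alpha,M)$ be the least $N$ for which some estimator of $\mathbb E_p[h]$ has mean absolute error at most $\epsilon$ whenever $|h|\le1$ and $D_\alpha\le\log M$. The estimator may use the samples and the entire functions $K$ and $h$. In the next two theorems, $M$ is sufficiently large, and the constants in the bounds on $N_m^*$ may depend on $m,\alpha,\epsilon$.

**Theorem 2 (Sample Size for Three or More Marginals).** *For every $m\ge3$,*
$$N^*_m(\alpha,M)=\begin{cases}\infty,&1\le\alpha<2,\\ \exp\big(\Theta(M\log M)\big),&2\le\alpha<\infty,\\ \exp\big(\Theta(M)\big),&\alpha=\infty.\end{cases}$$
*The estimator $\Lambda(h)$ attains the finite bounds.*

The proof is in Appendix D. Thus there is no moment-free theory for three marginals, and the second moment is the lowest moment that gives a uniform guarantee. Two marginals behave differently.

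**Theorem 3 (Sample Size for Two Marginals).** *Let $m=2$. If $t:=\sqrt{\rho^3/N}\le1$, then $\mathrm{Err}_N\le Ct\log(e/t)$ with $C$ absolute. Moreover,*
$$cM^3/\log M\le N_2^*(\alpha,M)\le CM^3\qquad\text{for }2\le\alpha\le\infty,$$
*while $N_2^*(\alpha,M)=M^{\Theta(1)}$ for $1<\alpha<2$ and $N_2^*(1,M)=\exp(M^{\Theta(1)})$.*

The proof is in Appendix E. In terms of the second moment, the sample size is of order $\rho$ for SNIS, about $\rho^3$ for two marginals, and $\rho^{\Theta(\rho)}$ for three or more.

## 2 Divergence Guarantees for Sinkhorn Couplings

The analogue of the estimator studied by Phan et al. (2026) is
$$\widehat D_N:=\sum_{i\in[N]^m}\Lambda_i\log(N^m\Lambda_i).$$
Let $p_N$ be the law of $X_I$, where $I$ is drawn from $\Lambda$. For $m=2$, $p_N$ is the minibatch coupling used in flow matching, and $1-\widehat D_N/\log N$ is the renormalized entropy that Zhang et al. (2025) use to report its sharpness.

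**Corollary 1 (KL Guarantees).** *For every $N\ge1$, with $C$ depending only on $m$,*
$$D_{\rm KL}(p_N\|q)\le\mathbb E[\widehat D_N]\le\begin{cases}3\log\rho+C,&m=2,\\ C\rho\log(2\rho),&m\ge3.\end{cases}$$

For SNIS, the right side can be replaced by $D_{\rm KL}(p\|q)+\log2$. No such bound holds here.

**Proposition 1 (Overshooting).** *Let $m=2$.*

*(a) There is a sequence of instances and sample sizes with $\rho\to\infty$ and $\mathbb E[\widehat D_N]\ge(3-o(1))\log\rho$.*

*(b) For every large $N$ there is an instance with $D_{\rm KL}(p\|q)\le2$ and $\mathbb E[\widehat D_N]\ge(1-o(1))\log N/\log\log N$.*

Both proofs are in Appendix F. The cause of the overshoot is that a small sampling imbalance in one region can displace a large amount of mass elsewhere.

## 3 Entropic Optimal Transport

Suppose that a measurable cost $c$ and a regularization parameter $\varepsilon>0$ admit a population plan $p$ whose density is $e^{-c/\varepsilon}$ times a product of one-variable functions. Then $\Lambda$ is the empirical entropic plan, and our upper bounds depend on $c$ and $\varepsilon$ only through the divergence of $p$ from independence. In the following cases they do not depend on $c$ or $\varepsilon$ at all.

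**Corollary 2 (Semi-Discrete Transport).** *Let $\mu_1$, $c$ and $\varepsilon$ be arbitrary. If $m=2$ and $\mu_2$ is supported on $k$ points, then $O(k^3)$ samples give any fixed accuracy. If $m\ge3$ and $\mu_2,\dots,\mu_m$ are discrete with all masses at least $1/k$, then $\exp(O(k^{m-1}))$ samples do.*

*Proof.* In the first case $w(x,y)\le1/\mu_2(\{y\})$, so $\rho=\mathbb E_p[w]\le k$. In the second case $w\le k^{m-1}$. Apply Theorems 3 and 1. ∎

Our hard instances have a very large range of $c/\varepsilon$. When this range is moderate, the cost-dependent bounds discussed next can be much smaller.

## 4 Related Work

Agapiou et al. (2017), Chatterjee and Diaconis (2018) and Block and Shetty (2026) relate the sample size of importance sampling to divergences. These works, like Phan et al. (2026), treat one normalizing constant. The first inequality of Corollary 1 uses the data-processing argument of Phan et al.

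The sample complexity of entropic transport was studied by Genevay et al. (2019), Mena and Niles-Weed (2019) and Rigollet and Stromme (2025), and more recently by González-Sanz et al. (2026) and Belomestny (2026). The closest work is Stromme (2023). He also compares empirical and population densities on the sample, and he obtains polynomial bounds for two marginals and bounded Lipschitz costs. Multi-marginal stability was proved by Carlier and Laborde (2020) and Eckstein and Nutz (2022). These results use boundedness or regularity of the cost. Malavolta et al. (2026) study the robustness of scaling for finite matrices. To our knowledge, neither a cost-free bound for three or more marginals nor the classification in Theorem 2 was known.

Several of our tools have precedents. Testing equal marginals against an additive function of the right sign is the idea behind Chow's (1961) theorem on threshold functions. Lemma 2 is in the spirit of the weight reduction of Frank and Tardos (1987), but it also controls magnitudes. Franks and Reichenbach (2021) showed that three-way array scaling has exponentially small margins; our doubling construction uses the same phenomenon while keeping a Rényi divergence small. The two-marginal upper bound uses a ball-growing argument and the easy direction of the higher-order Cheeger inequality (Lee et al., 2014). The two-marginal lower bounds use the tolerant-testing bound of Canonne et al. (2022) and the pairing construction of Paninski (2008).

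## 5 Conclusion

We determined the order of the logarithm of the minimax sample size for every Rényi order and every $m\ge3$, and showed that a second moment marks the boundary of universal guarantees. Some finer questions remain open. For two marginals, we leave a logarithmic gap when $\alpha\ge2$ and do not identify the exponent when $\alpha<2$. We also do not know whether the loss $N^s$ in Theorem 1 can be reduced to a power of $\log N$.

# Supplementary Materials

## A Reduction to a Deterministic Problem

Put $\theta(t)=\min\{1,|t|\}$. Then $|e^t-1|\ge\theta(t)/2$ and $1-e^t\le\theta(t)$.

In the *deterministic setting*, $\mu_1,\dots,\mu_m$ are positive probability vectors on finite sets, with product $q$. We are given measures $A\ge A_0=w_0q\ge0$ and a function $\varphi(x)=\sum_aU_a(x_a)$ such that $\Lambda=e^\varphi A$ has marginals $\mu_a$. Writing $(A_0)_a$ for the $a$-th marginal of $A_0$, set
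$$\delta:=\|A-A_0\|_1+\sum_a\|(A_0)_a-\mu_a\|_1,\qquad\Delta:=\|(\Lambda-A)_+\|_1\le1.$$
Then
$$\Delta=\|(A-\Lambda)_+\|_1+1-\|A\|_1\le\int\theta(\varphi)\,dA_0+1-\|A_0\|_1\le\int\theta(\varphi)\,dA_0+\delta.\tag{1}$$

The sampling problem is of this form, with uniform vectors on $[N]$ in the role of the $\mu_a$. Since $\mathbb E\|A\|_1=1$, we have $\mathbb E\|\Lambda-A\|_1=2\mathbb E\Delta$. Hence
$$\mathrm{Err}_N\le4\,\mathbb E\Delta+O_N,\qquad O_N:=\sup_{|h|\le1}\mathbb E|A(h)-\mathbb E_p[h]|.\tag{2}$$

**Lemma 1.** *Let $\widehat\rho=N^m\sum_i(A_0)_i^2$ and $T(u)=p(w>u)$. The constants below depend only on $m$.*

*(i) If $A_0=A$, then $\mathbb E\delta+O_N\le C\min\{\sqrt{\rho/N},\ N^{-1/4}+T(\sqrt N)\}$.*

*(ii) If $\rho\le N$ and $A_0$ keeps the entries of $A$ with $w\le\tau:=\sqrt{\rho N}$, then $\mathbb E\delta+\Pr(\widehat\rho>2\rho)\le C\sqrt{\rho/N}$.*

*Proof.* Group pairs of index tuples by the set $S$ of coordinates in which they agree. This gives
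$$\operatorname{Var}\Big(N^{-m}\sum_if(X_i)\Big)\le\sum_{\emptyset\ne S\subseteq[m]}N^{-|S|}\,\mathbb E_q\big[\mathbb E_q[f\mid x_S]^2\big]\le\frac{2^m}N\,\mathbb E_q[f^2].\tag{3}$$
Apply (3) to $wh$. Apply it also to $w$ conditionally on one sample $X^a_j$, using $\mathbb E_q[w\mid x_a]=1$. This proves the first bound in (i). For the second, split $w$ at $\sqrt N$. The lower part has second moment at most $\sqrt N$, and the upper part has mean $T(\sqrt N)$.

In (ii), $\mathbb E\|A-A_0\|_1\le\rho/\tau$, which with (i) bounds $\mathbb E\delta$. Let $f=w^2\mathbf 1\{w\le\tau\}$. Then $\mathbb E_q[f]\le\rho$, $\mathbb E_q[f\mid x_a]\le\tau$ and $\mathbb E_q[f^2]\le\tau^2\rho$. As $\tau\le N$, the first inequality of (3) gives $\operatorname{Var}\widehat\rho\le2^m\tau\rho/N$. Chebyshev's inequality finishes the proof. ∎

## B A Compression Lemma

**Lemma 2 (Compression Lemma).** *Let $\gamma\in\mathbb R^d$, $L\ge1$ and $0<s\le1$. There are $z\in\mathbb R^d$ and $\kappa:[0,\infty)\to[0,\infty)$, with $\kappa(0)=0$, such that:*

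*(i) On $(0,\infty)$, $\kappa(t)/t$ is nonincreasing, and $\kappa(t)/\theta(t)^s$ is nondecreasing with values in $[1,(24L^2)^d]$.*

*(ii) For every $v\in\mathbb Z^d$ with $\|v\|_1\le L$, the numbers $v\cdot z$ and $v\cdot\gamma$ have the same sign, and*
$$\tfrac12\kappa(|v\cdot\gamma|)\le|v\cdot z|\le2\kappa(|v\cdot\gamma|).$$

*Proof.* Call the vectors in (ii) *short*. Choose $v_1,\dots,v_d$ greedily: $v_j$ minimizes $\beta_j=|v_j\cdot\gamma|$ among the short vectors outside $V_{j-1}=\operatorname{span}(v_1,\dots,v_{j-1})$. The $\beta_j$ are nondecreasing. Let $\gamma^{(j)}$ be the orthogonal projection of $\gamma$ on $V_j$, let $g_j=\|\gamma^{(j)}\|_2$, and let $b_j=\operatorname{dist}(v_j,V_{j-1})\le L$.

We have $\prod_jb_j=|\det(v_1,\dots,v_d)|\ge1$. Also $\beta_j\le Lg_j$, and $g_j=0$ when $\beta_j=0$. From
$$v_j\cdot\gamma=v_j\cdot\gamma^{(j-1)}\pm b_j\|\gamma^{(j)}-\gamma^{(j-1)}\|_2$$
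we obtain
$$g_j\le g_{j-1}+\frac{\beta_j+Lg_{j-1}}{b_j}\le\frac{3L}{b_j}\max\{\beta_j,g_{j-1}\}.$$

Let $\Omega$ be the union of the intervals $[\beta_j,8Lg_j]$ with $\beta_j>0$. The part of the $j$-th interval not covered by earlier ones lies in $[\max\{\beta_j,8Lg_{j-1}\},8Lg_j]$. Therefore
$$\int_\Omega\frac{du}u\le\sum_j\log\frac{24L^2}{b_j}\le d\log(24L^2).$$
Define
$$\kappa(t)=\theta(t)^s\exp\int_{\Omega\cap(0,t)}\big(1-s\mathbf 1\{u<1\}\big)\frac{du}u.$$
The derivative of $\log\kappa$ with respect to $\log t$ equals $1$ on $\Omega$ and lies in $[0,1]$ elsewhere. This proves (i), and it shows that $\kappa(t)/t$ is a constant $\lambda_j$ on the $j$-th interval. Put $\lambda_j=0$ if $\beta_j=0$, and set
$$z=\sum_j\lambda_j\big(\gamma^{(j)}-\gamma^{(j-1)}\big).$$

Let $v\neq0$ be short, let $t=|v\cdot\gamma|$, and let $j$ be the largest index with $\beta_j\le t$. The greedy choice forces $v\in V_j$. If $t=0$, then $\gamma^{(j)}=0$ and $v\cdot z=0$. Otherwise $0<\beta_j\le t\le Lg_j$, so $\kappa(t)=\lambda_jt$. Summation by parts gives
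$$v\cdot z=\lambda_j\,v\cdot\gamma+\sum_{i<j}(\lambda_i-\lambda_{i+1})\,v\cdot\gamma^{(i)}.$$
The $i$-th term vanishes unless $0<8Lg_i<\beta_{i+1}$. In that case its absolute value is at most
$$\lambda_iLg_i=\kappa(8Lg_i)/8\le\kappa(\beta_{i+1})/8.$$
For two such indices $i<i'$ we have $\kappa(\beta_{i'+1})\ge\kappa(8Lg_{i'})\ge8\kappa(\beta_{i'})\ge8\kappa(\beta_{i+1})$. These bounds therefore form a geometric series, and the sum has absolute value at most $\kappa(t)/7$. This proves (ii). ∎

By (i), $\kappa$ is nondecreasing and subadditive, and $\kappa(yt)\le y\kappa(t)$ for $y\ge1$. For $y\ge1$ we also have
$$\kappa(t)\le y\,\kappa(t')\ \Longrightarrow\ \theta(t)\le y^{1/s}\theta(t').\tag{4}$$

## C Proof of Theorem 1

The theorem follows from a deterministic stability estimate.

**Lemma 3 (Stability).** *In the deterministic setting, suppose $\int w_0^2\,dq\le\rho$ with $\rho\ge1$. For $0<s\le1$ and every integer $L\ge2$, with $C=C(m,s)$,*
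$$\int\theta(\varphi)^{1+s}\,dA_0\le(2L)^{C\rho}\big(\delta+e^{-L/(C\rho)}\big).$$
*If $w_0\le M$ with $M\ge1$, the left side is at most $e^{CM}\delta$.*

*Proof of Theorem 1.* We may assume $N\ge\rho$. Take $A_0$ as in Lemma 1(ii). On the event $\{\widehat\rho\le2\rho\}$, apply Lemma 3 with $2\rho$ and $L=2+\lceil2C\rho\log N\rceil$. Off this event, use $\Delta\le1$. Since $\theta\le N^{-1/2}+N^{s/2}\theta^{1+s}$, (1) gives
$$\mathbb E\Delta\le(2L)^{C\rho}N^{-1/2+s/2}.$$
For $y>0$ we have $(1+\log N)^y\le(1+2y/s)^yN^{s/2}$. Hence $(2L)^{C\rho}\le(2\rho)^{C'\rho}N^{s/2}$, and (2) gives the first claim. For the second, take $A_0=A$ and use the second part of Lemma 3. ∎

### C.1 Proof Overview

The measures $\Lambda$ and $A_0$ have almost the same marginals, so they give almost the same integral to any bounded sum of one-variable functions $\psi=\sum_a\psi_a(x_a)$. If such a $\psi$ had the sign of $\varphi$ and were not too small, then $\int\psi(e^\varphi-1)\,dA_0$ would control $\varphi$.

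To build $\psi$, we approximate the values of the $U_a$ by short integer combinations of $O(\rho)$ quantiles and compress these by Lemma 2. Some signs will be wrong, and we show that their total effect is a small fraction of the gain from the others.

Throughout, $\eta$ and $\zeta\le\eta^2/(4m)$ are small positive constants. They depend only on $(m,s)$ and are fixed at the end.

### C.2 A Quantile Grid

Let $q_{-a}$ be the product of the $\mu_b$ with $b\ne a$, and let $\rho_a(x_a)=\int w_0^2\,dq_{-a}$. Let $\tilde\mu_a$ be the probability vector proportional to $(1+\rho_a/\rho)\mu_a$. Then $\mu_a\le2\tilde\mu_a$ and $\rho_a\mu_a\le2\rho\tilde\mu_a$. Put $\tilde q=\bigotimes_a\tilde\mu_a$ and $n=\lceil2^mm\rho/\zeta\rceil$.

Consider the $2m$ random variables $U_a$ and $U_a-\varphi$ under $\tilde q$. Using their quantiles, choose a set $G\subset\mathbb R$ of $d\le2mn+2$ points such that each of these variables falls in each component of $\mathbb R\setminus G$ with probability at most $1/n$. Include in $G$ the smallest and largest values taken by any $U_a$.

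Let $U_a^-\le U_a\le U_a^+$ be $U_a$ rounded down and up to $G$, and define
$$\mathcal B=\Big\{x:\ \sum_aU_a^-<0<\sum_aU_a^+\Big\}.$$

**Claim 1.** *For all $a$ and $x_a$, $\tilde q(\mathcal B\mid x_a)\le2m/n$.*

*Proof.* On $\mathcal B\cap\{\varphi\ge0\}$, round the coordinates down one at a time, starting with $a$. At some step the sum becomes negative.

If this happens at the first step, then $U_a-\varphi\in(U_a^-,U_a]$. This interval is determined by $x_a$ and avoids $G$, while $U_a-\varphi$ is independent of $x_a$. The probability is therefore at most $1/n$.

If it happens at a coordinate $b\ne a$, then $U_b^-<t\le U_b$ for some $t$ determined by the other coordinates. So $U_b$ lies in the component of $\mathbb R\setminus G$ containing $t$, which again has probability at most $1/n$.

The case $\varphi<0$ is symmetric. ∎

Consequently $q(\mathcal B\mid x_a)\le\zeta/\rho$. For $a\ne b$ and $f,g\ge0$ we also get
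$$\int_{\mathcal B}f(x_a)\rho_b(x_b)\,dq\le\zeta\int f\,d\mu_a,\tag{5}$$
$$\int_{\mathcal B}\sqrt{f(x_a)g(x_b)}\,dA_0\le\Big(\zeta\int f\,d\mu_a\int g\,d\mu_b\Big)^{1/2}.\tag{6}$$
Inequality (6) follows from (5) by Cauchy–Schwarz, applied to $\mathbf 1_{\mathcal B}\sqrt{f\rho_b}$ and $w_0\sqrt{g/\rho_b}$ on the set where $\rho_b>0$.

### C.3 Assigning Levels

Some points $x_a$ may send much of their mass into $\mathcal B$. We allow such points longer integer combinations.

Given functions $\ell_b(x_b)\in[L]$, define $\ell_a'(x_a)$ as the least $k\in[L-1]$ such that
$$\int w_0\,\mathbf 1\Big\{x\in\mathcal B,\ \sum_{b\ne a}\ell_b(x_b)>k\Big\}\,dq_{-a}\le\eta,\tag{7}$$
and as $L$ if there is no such $k$. The map $\ell\mapsto\ell'$ is monotone. Iterating it from $\ell\equiv1$ therefore reaches a fixed point, which we call $\ell$.

**Claim 2.** *For every $a$, $\mu_a(\ell_a=L)\le2e^{-L/(C\rho)}$.*

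*Proof.* If $\ell_a(x_a)>k\ge1$, then (7) fails at $x_a$. Apply Cauchy–Schwarz and integrate over $x_a$ to get
$$\mu_a(\ell_a>k)\le\eta^{-2}\int_{\mathcal B}\rho_a\,\mathbf 1\Big\{\sum_{b\ne a}\ell_b>k\Big\}\,dq.$$
Put $y_a=e^{\lambda\ell_a}-1$ and $Y(\lambda)=\max_a\int y_a\,d\mu_a$. Multiply the last inequality by $e^{\lambda(k+1)}-e^{\lambda k}$ and sum over $k\ge1$:
$$\int y_a\,d\mu_a\le e^\lambda-1+\eta^{-2}\int_{\mathcal B}\rho_a\Big(\prod_{b\ne a}(1+y_b)-1\Big)dq.$$
Expand the product. Use (5) for the linear terms, and use independence under $q$ for the others. Whenever $Y\le1$, this gives
$$Y\le e^\lambda-1+Y/4+2^m\eta^{-2}\rho Y^2.$$
Let $Y_0=\eta^2/(2^{m+2}\rho)$. For $0\le\lambda\le Y_0/4$, the inequality excludes $Y(\lambda)=Y_0$. Since $Y$ is continuous and $Y(0)=0$, we get $Y(Y_0/4)<1$. Markov's inequality proves the claim. ∎

### C.4 The Test Function

Let $\gamma\in\mathbb R^d$ list the points of $G$. Apply Lemma 2 with $mL$ in place of $L$, and put
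$$H=(24m^2L^2)^d\le(2L)^{C\rho},$$
so that $\kappa\le H$. With $Q=4m^2$, define $P(t)=Q\kappa(t)$ for $t\ge0$ and $P(t)=-\kappa(-t)/Q$ for $t<0$. Below, $v$ always denotes an integer vector.

**Claim 3.** *If $\|v\|_1\le mL$ and $u:=v\cdot\gamma+\sum_{a=1}^mt_a\ge0$, then $v\cdot z+\sum_aP(t_a)\ge\kappa(u)/Q$.*

*Proof.* Let $t$ be the largest of $v\cdot\gamma,t_1,\dots,t_m$. Then $t\ge u/(m+1)$, and each of these numbers is at least $-mt$. The negative terms $P(t_a)$ therefore sum to at least $-m^2\kappa(t)/Q=-\kappa(t)/4$.

If $t=v\cdot\gamma$, then $v\cdot z\ge\kappa(t)/2$. Otherwise some $P(t_a)$ equals $Q\kappa(t)$, and $v\cdot z\ge-2m\kappa(t)$. In both cases the total is at least $\kappa(t)/4\ge\kappa(u)/(4m+4)\ge\kappa(u)/Q$. ∎

Define
$$\psi_a(x_a)=\min_{\|v\|_1\le\ell_a(x_a)}\big[v\cdot z+P(U_a-v\cdot\gamma)\big],\qquad R_a(x_a)=\min_{\|v\|_1\le\ell_a(x_a)}|U_a-v\cdot\gamma|.$$
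Let $v_a$ attain $R_a$. Put $\psi=\sum_a\psi_a$ and $R=\max_aR_a$. We have $|\psi_a|\le(Q+2)H$, and Claim 3 gives
$$\varphi\ge0\ \Longrightarrow\ \psi\ge\kappa(\varphi)/Q.\tag{8}$$

For $\|v\|_1\le\ell_a(x_a)$ and $t=U_a-v\cdot\gamma$, we also have
$$\psi_a-v\cdot z\ \text{ has the sign of }t,\qquad\kappa(|t|)/Q\le|\psi_a-v\cdot z|\le Q\kappa(|t|).\tag{9}$$
To see this, note first that $\psi_a-v\cdot z\le P(t)$ by definition. If $v'$ attains $\psi_a$, then
$$\psi_a-v\cdot z=(v'-v)\cdot z+P(U_a-v'\cdot\gamma).$$
For $t\ge0$, Claim 3 bounds this below by $\kappa(t)/Q$. For $t<0$, Claim 3 with the additional term $t_2=-t$ bounds it below by $-Q\kappa(|t|)$. This proves (9).

Let $F=\psi\,(e^\varphi-1)$. By (8), $\psi e^\varphi\ge-m(Q+2)H$ everywhere. Hence
$$\int F\,dA_0=\int\psi\,d(\Lambda-A_0)-\int\psi e^\varphi\,d(A-A_0)\le CH\delta.\tag{10}$$

### C.5 Bounding the Gain and the Loss

Put $\Phi(t)=\kappa(t)\theta(t)$, so that $\theta^{1+s}\le\Phi\le H$. The constants in Claims 4 and 5 do not depend on $\eta$ or $\zeta$.

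**Claim 4.** *Everywhere, $F\ge c\,\Phi(|\varphi|)-C\,\Phi(R)$.*

*Proof.* For $\varphi\ge0$ use (8). Suppose $\varphi<0$, and let $v=\sum_av_a$. Then $|v\cdot\gamma-\varphi|\le mR$, and $|\psi-v\cdot z|\le mQ\kappa(R)$ by (9).

If $v\cdot\gamma<0$, subadditivity gives $v\cdot z\le-\frac12\kappa(|\varphi|)+\frac m2\kappa(R)$. If $v\cdot\gamma\ge0$, then both $v\cdot\gamma$ and $|\varphi|$ are at most $mR$. In either case,
$$\psi\le-\tfrac12\kappa(|\varphi|)+C_1\kappa(R),\qquad C_1=mQ+3m.$$
If $\kappa(|\varphi|)\ge4C_1\kappa(R)$, this gives $F\ge\Phi(|\varphi|)/8$. Otherwise (4) gives $\theta(\varphi)\le C\theta(R)$. Then $F\ge-C\Phi(R)$ and $\Phi(|\varphi|)\le C\Phi(R)$, which proves the claim. ∎

For each $x$ fix an index $a$ with $R_a=R$, and put $\omega=1/(2mQ^2)$. Call $x$ *regular* if $x\notin\mathcal B$, or if
$$\sum_{b\ne a}\ell_b\le\ell_a\quad\text{and}\quad\kappa(R_b)\le\omega\kappa(R)\ \text{ for all }b\ne a.\tag{11}$$

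**Claim 5.** *At regular points, $F\ge\Phi(R)/(8Q)$.*

*Proof.* If $R=0$, use Claim 4. Otherwise it suffices to show that $\varphi$ and $\psi$ have the same sign, with $|\varphi|\ge R/2$ and $|\psi|\ge\kappa(R)/(2Q)$.

Suppose $x\notin\mathcal B$, say $\sum_bU_b^-\ge0$. Write $U_b^-=u_b\cdot\gamma$ with $u_b$ a coordinate vector. Then $\varphi\ge\sum_b(U_b-U_b^-)\ge R$. Lemma 2 gives $\sum_bu_b\cdot z\ge0$, so (9) gives $\psi\ge\kappa(R)/Q$. The case $\sum_bU_b^+\le0$ is symmetric.

Suppose (11) holds. Then $v=-\sum_{b\ne a}v_b$ has $\|v\|_1\le\ell_a$, so $t=U_a-v\cdot\gamma$ satisfies $|t|\ge R$. Write
$$\varphi=t+\sum_{b\ne a}(U_b-v_b\cdot\gamma),\qquad\psi=(\psi_a-v\cdot z)+\sum_{b\ne a}(\psi_b-v_b\cdot z).$$
Since $\kappa(r)/r$ is nonincreasing, $R_b\le\omega R$ for $b\neq a$. So the first sum has absolute value at most $R/2$. By (9), the second sum has absolute value at most $mQ\omega\kappa(R)=\kappa(R)/(2Q)$. Also by (9), $\psi_a-v\cdot z$ has the sign of $t$ and absolute value at least $\kappa(R)/Q$. ∎

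*Proof of Lemma 3.* Write $\Phi_a=\Phi(R_a)$. By (4), every irregular $x$ satisfies
$$\Phi(R)\le\mathbf 1_{\mathcal B}\sum_a\Phi_a\,\mathbf 1\Big\{\sum_{b\ne a}\ell_b>\ell_a\Big\}+C\,\mathbf 1_{\mathcal B}\sum_{a\ne b}\sqrt{\Phi_a\Phi_b}.$$
Let $\delta'=\delta+\sum_a\mu_a(\ell_a=L)$. In the first sum, use (7) where $\ell_a<L$, and use $\Phi_a\le H$ where $\ell_a=L$. In the second sum, use (6). This gives
$$\int_{\rm irregular}\Phi(R)\,dA_0\le(\eta+C\sqrt\zeta)\sum_a\int\Phi_a\,d\mu_a+H\delta'.$$
Moreover, $\sum_a\int\Phi_a\,d\mu_a\le m\int\Phi(R)\,dA_0+H\delta$. Claims 4 and 5 now yield
$$\int F\,dA_0\ge\Big(\frac1{8Q}-C(\eta+\sqrt\zeta)\Big)\int\Phi(R)\,dA_0-CH\delta'.$$

Fix $\eta$ and $\zeta$ so that the bracket is at least $1/(16Q)$. By (10), $\int\Phi(R)\,dA_0\le CH\delta'$. Claim 4 and (10) then give $\int\Phi(|\varphi|)\,dA_0\le CH\delta'$. Together with Claim 2, this proves the first assertion.

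Now suppose $w_0\le M$. Since $\|A_0\|_1\le1+\delta$, we may assume $\delta\le1$ and take $\rho=2M$. As $q(\mathcal B\mid x_a)\le\zeta/\rho$, condition (7) always holds, so $\ell\equiv1$. With $L=2$ we have $\delta'=\delta$ and $H\le e^{CM}$, which proves the second assertion. ∎

## D Proof of Theorem 2

The upper bounds follow from Theorem 1 with $s=1/4$, because $\rho\le M$ when $\alpha\ge2$. For the lower bounds it suffices to treat $m=3$, since further coordinates can be one-point spaces.

On a finite space with $K=e^{-\beta c}$, the target is the coupling $\pi$ that minimizes $\beta\,\mathbb E_\pi[c]+D_{\rm KL}(\pi\|q)$ (Csiszár, 1975). We use this fact here and in the remaining appendices.

### D.1 A Doubling Construction

Each of the three spaces contains a point $*$. Stage $i\in[n]$ adds points $u_i,x_i$ to the first space, $y_i,y_i'$ to the second, and $z_i$ to the third. With $u_0=*$, its five *cells* are, in order,
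$$(\underline{u_i},y_i,*),\quad(x_i,\underline{y_i},z_i),\quad(\underline{x_i},y_i',*),\quad(*,\underline{y_i'},z_i),\quad(u_{i-1},*,\underline{z_i}).$$
List the stages from $n$ down to $1$, and end with the cell $(*,*,*)$. The underlined point *owns* its cell and occurs in no later cell. Hence a measure supported on the cells is determined by its marginals. Every coordinate of a cell other than its owner is either $*$ or the owner of a later cell.

Let $b>0$ be a small absolute constant. Let $p^0$ be a probability measure on the cells that gives mass at least $1/2$ to $(*,*,*)$ and at least $b2^{-i}$ to each cell of stage $i$. Define $p^1$ by adding
$$\tau_i\,(1,-1,1,-1,2),\qquad\tau_i=\tfrac b4\big(-\tfrac12\big)^i,$$
to the cells of stage $i$, and adjusting $(*,*,*)$ to keep the total mass equal to one. Then $p^1/p^0\in[1/2,3/2]$ on every cell.

Since $\tau_{i-1}+2\tau_i=0$, the changes cancel at every point other than $u_n$ and the stars. So the second and third marginals are unchanged, and the first changes by $|\tau_n|$ in total variation. On the other hand, the indicator $h$ of $(u_1,y_1,*)$ has means that differ by $b/8$.

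Let $K=1$ on the cells and $K=e^{-\beta}$ elsewhere. As $\beta\to\infty$, the target with the marginals of $p^j$ puts vanishing mass off the cells, so it converges to $p^j$. Its likelihood ratio converges too, because the spaces are finite.

If $N\le2^n$, the two sample laws are within total variation $N|\tau_n|\le1/2$. For large $\beta$, Le Cam's two-point bound shows that every estimator has error at least $b/40$ on one of the two instances. Take $\epsilon_0<b/40$. Then
$$N^*_3(\alpha,M)>2^n\quad\text{whenever both }p^0\text{ and }p^1\text{ have }D_\alpha<\log M.\tag{12}$$
The masses and likelihood ratios of $p^0$ and $p^1$ agree up to absolute factors, so it is enough to bound those of $p^0$.

### D.2 Choosing the Masses

Given $k$, call stage $i$ *standard* if its first, third and fifth cells have mass $s_i=b\max\{2^{-i/3},1/k\}$ and its other two cells have mass $b2^{-i}$. Every point occurring in such a stage has marginal mass at least $s_i$. The first, third and fifth cells contain a star, so $w\le C/s_i$ on them. On the other two cells, $w\le b2^{-i}/s_i^3\le C$.

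In each case below the stages have total mass $O(b)$. The remaining mass goes to $(*,*,*)$, where $w\le8$.

**The case $\alpha=\infty$.** Take $n=k$ standard stages. Then $w\le Ck$, and (12) gives $N_3^*\ge2^{cM}$.

**The case $\alpha<2$.** Take $k=\infty$ and any number $n$ of standard stages. For $1<\alpha<2$,
$$\mathbb E_q[w^\alpha]=\mathbb E_p[w^{\alpha-1}]\le C+C\sum_is_i^{2-\alpha}\le C_\alpha,$$
uniformly in $n$. Hence $N_3^*=\infty$ for large $M$. The case $\alpha=1$ follows from $D_1\le D_{3/2}$.

**The case $2\le\alpha<\infty$.** Let stages $1,\dots,k$ be standard. Add $k$ blocks of $r$ consecutive stages each, where $r$ is the largest integer with $(2\alpha)^{5r}\le\sqrt k$. In each block, give the last cell mass $b/k$, and give every other cell the $(2\alpha)$-th power of the mass of its successor. For large $k$ all these masses are at least $(b/k)^{\sqrt k}\ge b2^{-k}$, as required.

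The last cell of a block contains a star, so $w\le Ck$ on it. Any other cell of the block has mass $t^{2\alpha}$, where $t$ is the mass of its successor. Its owner has marginal mass at least $t^{2\alpha}$. Its other two coordinates are stars or own later cells of the same block, so each has marginal mass at least $t$. Thus $w\le t^{-2}$ on this cell, and the cell contributes at most $t^{2\alpha-2(\alpha-1)}=t^2$ to $\mathbb E_p[w^{\alpha-1}]$.

These contributions sum to at most one, so $D_\alpha\le\log(Ck)$. Since $n\ge kr\ge ck\log k$, (12) gives $N_3^*\ge\exp(cM\log M)$. ∎

## E Proof of Theorem 3

### E.1 Upper Bounds

Work in the deterministic setting, and write $\varphi=U(x_1)-V(x_2)$. For an upper half-line $I$, the function $\mathbf 1_I(U)-\mathbf 1_I(V)$ is zero or has the sign of $\varphi$. Therefore
$$\int|\mathbf 1_I(U)-\mathbf 1_I(V)|\,|e^\varphi-1|\,dA=\int(\mathbf 1_I(U)-\mathbf 1_I(V))\,d(\Lambda-A)\le2\delta.$$
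For an interval $J$, let $\partial J$ be the event that exactly one of $U,V$ lies in $J$. An interval is a difference of two half-lines, so
$$\int_{\partial J}\theta(\varphi)\,dA\le8\delta.\tag{13}$$

**Lemma 4.** *If $\int w_0^2\,dq\le\rho$ with $\rho\ge1$, then $A_0(|\varphi|>r)\le C\rho\delta/r$ for $0<r\le1$.*

*Proof.* By (13) we may assume $\delta>0$. Put $\operatorname{vol}(J)=\mu_1(U\in J)+\mu_2(V\in J)$. If $J'$ is the closed $r'$-neighborhood of $J$, with $r'\le1$, then (13) gives
$$2A_0(U,V\in J')\ge\operatorname{vol}(J)-\delta-8\delta/r'\ge\operatorname{vol}(J)-9\delta/r'.$$

Call $J$ *heavy* if $\operatorname{vol}(J)\ge72\delta/r$. Starting from a heavy $J_0$, let $J_{k+1}$ be the closed $r_k$-neighborhood of $J_k$, where $r_k=2^{-k-2}r$. Volumes are bounded, so there is a first $k$ with $\operatorname{vol}(J_{k+1})<2\operatorname{vol}(J_k)$. For this $k$ we have $\operatorname{vol}(J_k)\ge18\delta/r_k$, and hence
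$$A_0(U,V\in J_{k+1})\ge\operatorname{vol}(J_{k+1})/8.$$
Since $q(U,V\in J_{k+1})\le\operatorname{vol}(J_{k+1})^2/4$, Cauchy–Schwarz gives
$$\int_{\{U,V\in J_{k+1}\}}w_0^2\,dq\ge1/16.$$
The total enlargement on each side is less than $r/2$. Hence any family of heavy intervals at mutual distance at least $r$ has at most $16\rho$ members.

Now sweep the line from the left. Find the shortest heavy initial interval and call its right endpoint $y$. Record its part strictly to the left of $y$, record $[y,y+r]$, and restart to the right of $y+r$. This partitions the line into at most $16\rho+1$ intervals that are not heavy and at most $16\rho$ intervals of length $r$.

If $|\varphi|>r$, then either $U$ lies in an interval of the first kind, or $\partial J$ occurs for an interval $J$ of the second kind. The total $A_0$-mass of these events is at most $(16\rho+1)72\delta/r+\delta+128\rho\delta/r$. ∎

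Let $t=\sqrt{\rho^3/N}\le1$. Combining (1), Lemma 1(ii) and Lemma 4 gives
$$\mathbb E\Delta\le C\sqrt{\rho/N}+\int_0^1\min\{1,Ct/r\}\,dr\le Ct\log(e/t).$$
With (2), this proves the first assertion of the theorem and the bound $N_2^*\le CM^3$ for $\alpha\ge2$.

For $\alpha<2$, take $A_0=A$. Partition the line into at most $2n+1$ intervals $J$, each a single point or satisfying $\mu_2(V\in J)\le1/n$. Pairs with $U\ne V$ in the same interval have $q$-measure at most $1/n$. For $u\ge1$, (13) therefore gives
$$\int\theta(\varphi)\,dA\le A(w>u)+u/n+8(2n+1)\delta.$$
Take expectations, optimize over $n$, and use Lemma 1(i):
$$\mathrm{Err}_N\le4T(u)+C\sqrt{u\big(N^{-1/4}+T(\sqrt N)\big)}.$$
For $1<\alpha<2$ we have $T(u)\le(M/u)^{\alpha-1}$, so $u=CM$ and $N=M^{C}$ suffice. For $\alpha=1$ we have $T(u)\le(1+\log M)/\log u$, so $u=M^C$ and $\log N=M^{C'}$ suffice.

### E.2 Lower Bounds

Both spaces consist of a *bank* of $n$ nodes, a *chain* $1,\dots,k$, and possibly one spare node. *Arcs* lead from every bank node to $1$, from $i$ to $i+1$, and from $k$ to every bank node. The cost $c$ is $0$ on the diagonal, $1$ on arcs, and $2(k+1)$ elsewhere. Let $h$ be the indicator of the arcs.

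For marginals $\mu,\nu$, let $t$ be their total variation distance. Let $r=\sum|\mu(v)-\nu(v)|$, summed over the nodes outside the bank. Let $a$ be the least mass that $\mu$ or $\nu$ gives to a chain node.

**Lemma 5.** *Every coupling $\pi$ with cost within $\sigma$ of optimal satisfies*
$$\pi(h)\ge(k+1)(\min\{t,a\}-3r)-\sigma.$$
*If $r=0$ and $t\le a$, then also $\pi(h)\le(k+1)t+\sigma$.*

*Proof.* The surplus and the deficit of $\mu$ on the bank are both at least $t-r$. Route $f=(\min\{t,a\}-r)_+$ through the chain and move the remaining $t-f$ directly. This shows that the optimal cost is at most $(k+1)(2t-f)$, which gives the second assertion.

For $0\le i\le k$, let $S_i$ consist of the chain nodes $1,\dots,i$ and the bank nodes where $\mu>\nu$. Mass at least $t-r$ must leave each $S_i$, and each arc leaves at most one of these sets. If $y$ is the mass that $\pi$ moves at cost $2(k+1)$, then $\pi(h)+(k+1)y\ge(k+1)(t-r)$. So the cost of $\pi$ is at least $2(k+1)(t-r)-\pi(h)$. Comparing with the upper bound on the optimal cost proves the first assertion. ∎

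Take $K=e^{-\beta c}$. Every coupling has $w\le1/\min\nu$, and its KL divergence from $\mu\otimes\nu$ is at most the entropy of $\nu$. Hence Lemma 5 applies to the target with $\sigma=\log(n+k+1)/\beta$, uniformly in the marginals. Choose $\beta$ so that $\sigma\le1/100$.

**The cubic bound.** We use the lower bound of Canonne et al. (2022, Theorem 1.1 and Corollary 3.2). Given samples from a distribution $\xi$ on $[k]$, consider distinguishing $\|\xi-\mathrm{Unif}\|_1\le\epsilon_1$ from $\|\xi-\mathrm{Unif}\|_1\ge\epsilon_2$ with probability $4/5$. This requires $\Omega\big(\frac k{\log k}(\epsilon_1/\epsilon_2^2)^2\big)$ samples. For $\epsilon_2=2\epsilon_1=1/k$, that is $\Omega(k^3/\log k)$.

Take $n=k$, and let $\nu$ be uniform on the $2k$ nodes, so that $w\le2k$. Let $\mu=\xi/2$ on the bank and $\mu=\nu$ on the chain. By Lemma 5,
$$\mathbb E_p[h]\le\frac{k+1}{8k}+\sigma\ \text{ in the first case},\qquad\mathbb E_p[h]\ge\frac{k+1}{4k}-\sigma\ \text{ in the second}.$$
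The data can be simulated from $N$ samples of $\xi$. By Markov's inequality, an estimator with error at most $1/100$ yields a successful test. Hence $N_2^*(\alpha,M)\ge cM^3/\log M$ for every $\alpha$.

**The KL bound.** Let $N\le e^k$ and $n=2N^2$. Let $\nu$ give mass $1/(k+1)$ to each chain node and spread mass $1/(k+1)$ uniformly over the bank. Its entropy is at most $\log(k+1)+2$.

Under the first hypothesis, $\mu=\nu$, and $\mathbb E_p[h]\le\sigma$. Under the second, pair up the bank nodes and let $\mu$ give the mass of each pair to one uniformly chosen member. Lemma 5 then gives $\mathbb E_p[h]\ge1/2-\sigma$.

Averaged over these choices, the two sample laws coincide unless the $\mu$-sample hits some pair twice. This has probability at most $1/2$. By Le Cam's bound, the error is at least $1/10$ on some instance. Hence $N_2^*(1,M)\ge e^{cM}$. ∎

## F Proofs of Corollary 1 and Proposition 1

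*Proof of Corollary 1.* Compare the joint law of the samples and $I$ with the joint law under a uniform index. Their KL divergence is $\mathbb E[\widehat D_N]$, and under the second law $X_I\sim q$. Data processing gives the first inequality.

Write $\Lambda=(1-\Delta)\Lambda'+\Delta\Lambda''$ with probability vectors $\Lambda',\Lambda''$, where $(1-\Delta)\Lambda'=\min\{\Lambda,A\}$. Let $Z=N^m\sum_iA_i^2$, so that $\mathbb EZ=\rho$. By Jensen's inequality, the KL divergence of $\Lambda'$ from uniform is at most $\log(Z/(1-\Delta)^2)$. The entries of $\Lambda''$ are at most $1/(N\Delta)$, so its divergence from uniform is at most $\log(N^{m-1}/\Delta)$.

Using convexity, $\log Z\le\log\rho+Z/\rho$ and $-x\log x\le1/e$, we get
$$\mathbb E[\widehat D_N]\le\log\rho+\mathbb E[\Delta]\log(N^{m-1}/\rho)+3.$$
For $m=2$, write $\log(N/\rho)=2\log\rho+\log(N/\rho^3)$. We have $\mathbb E\Delta\le1$, and Theorem 3 gives $\mathbb E[\Delta]\log(N/\rho^3)\le C$. For $m\ge3$, Theorem 1 gives $\mathbb E\Delta\le\min\{1,BN^{-1/4}\}$ with $B=(2\rho)^{C\rho}$. Hence $\mathbb E[\Delta]\log N\le4\log B+4$. ∎

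*Proof of Proposition 1.* Use the graph of Appendix E.2 with $\mu=\nu$, and split each node into $J$ equally likely labels. For pairs of points in different nodes, increase the cost by at most $\sigma$, so that all these costs are linearly independent over $\mathbb Q$. Let $\beta\to\infty$.

The target converges to the zero-cost coupling of least KL divergence, which draws one node and two independent labels. In this limit, $\rho$ is the number of nodes and $D_{\rm KL}(p\|q)$ is the entropy of the node distribution.

For each sample, every limit point of $\Lambda$ is a mixture of optimal permutations. If $J$ is large, then with probability $1-o(1)$ neither sample repeats a point. On this event, linear independence forces all optimal permutations to use the same pairs between different nodes. The corresponding rows are point masses and contribute $N^{-1}\log N$ each to $\widehat D_N$. All other rows contribute nonnegative amounts. By Lemma 5,
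$$\liminf_{\beta\to\infty}\widehat D_N\ge\big[(k+1)(\min\{t,a\}-3r)-\sigma\big]\log N,\tag{14}$$
where $t,a,r$ refer to the empirical node distributions. Take $\sigma=1/N$. The $\ell_1$ sampling error outside the bank has mean $O(\sqrt{k/N})$, and it controls both $r$ and the fluctuation of $a$.

(a) Let $\ell=\lceil\log k\rceil$, $N=k^3\ell$ and $n=k\ell^3$. Spread mass $1/\ell$ evenly over the bank and the rest evenly over the chain. In probability, $r=o(1/k)$ and $a=(1-o(1))/k$.

Each bank node has expected count $N/(n\ell)\to\infty$, so
$$\mathbb Et\ge c\sqrt{n/(\ell N)}=c\sqrt\ell/k.$$
The Efron–Stein inequality gives $\operatorname{Var}t=O(1/N)$. Hence $t\ge a$ with probability tending to one. Since $\widehat D_N\ge0$, (14) gives $\mathbb E[\widehat D_N]\ge(3-o(1))\log k$ for large $\beta$, while $\rho=k^{1+o(1)}$.

(b) Let $k=\lceil\log N\rceil$, $n=N^3$ and $b=1/(k\log k)$. Give mass $b$ to each chain node, spread mass $b$ evenly over the bank, and put the rest on the spare node. The entropy is at most
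$$\log2+(k+1)b\log(k+1)+b\log n=1+\log2+o(1)<2.$$
With probability $1-o(1)$, no bank node occurs in both samples. Then $\min\{t,a\}\ge(1-o(1))b$ and $r=o(b)$ in probability. For large $\beta$, (14) gives
$$\mathbb E[\widehat D_N]\ge(1-o(1))\frac{\log N}{\log k}=(1-o(1))\frac{\log N}{\log\log N}.\qquad∎$$
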